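# Every Regular Family of Distributions Has an Exact Closed-Form Reparameterization

Claude

*Autonomous unpublished manuscript*

## Abstract

The reparameterization trick writes a random variable as an explicit differentiable function of its parameters and of fixed noise. Truncated, mixture, gamma, beta, Dirichlet and von Mises distributions are commonly said to lie outside its scope. We prove that every smooth positive family of densities on $\mathbb R^d$, subject to mild growth and tail bounds, is the exact law of an elementary formula in the parameters and $3d$ uniform variables. The formula is real-analytic, has no loops or branches, and does not call the normalizing constant. Its pathwise derivatives, up to any given order, can be made uniformly close to implicit reparameterization gradients. We also show that trigonometric functions cannot be dropped, even for densities built from $\exp$ and $\ln$, although such densities do not need them on compact boxes. The general construction is an existence result and is not numerically practical.

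## 1 Introduction

Many learning problems require the gradient of $\mathbb E f(X)$ with respect to the parameters $\theta$ of the law of $X$. If $X=T(U,\theta)$, where $T$ is an explicit differentiable map and the law of $U$ is fixed, one can backpropagate through $T$. This is the reparameterization trick [1, 2].

Figurnov, Mohamed and Mnih [3] list the truncated, mixture, gamma, beta, Dirichlet and von Mises families as beyond its reach. Several methods work around this. Some add a score-function correction [4, 5]. Others sample by a separate algorithm and differentiate the distribution function implicitly [3, 6, 7]. None of them decides whether an explicit $T$ exists.

Devroye [8] studied the corresponding question in simulation: which families can be generated by one fixed expression in finitely many uniform variables? The closest work to ours is by Greaves, who found such expressions for beta, gamma and Dirichlet laws with small shapes [9], and then for the gamma, Poisson and binomial families [10]; see also [11]. His constructions treat one family at a time, in a model that permits sign and rounding operations and does not require differentiability. We know of no earlier closed form for the von Mises or truncated normal families, whose densities contain the reciprocal of a non-elementary integral.

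This paper answers the question for smooth positive families in general. Its contributions are the following.

- Every regular family, in any dimension, has an exact real-analytic closed-form reparameterization on its whole parameter range (Theorem 1). This covers each type of family listed in [3], with rational constants only in the standard cases.
- The resulting gradient estimators have the same mean as the implicit ones, and their standard deviation is larger by an arbitrarily small amount at most (Corollary 1).
- There is an explicit exp–log density with no sampler built from semialgebraic operations, $\exp$ and $\ln$, however much noise is used (Theorem 2).
- On compact boxes, every positive exp–log density has an exp–log sampler (Theorem 3).

## 2 Exact Reparameterization Theorem

A *formula* is a finite expression in variables and real constants that uses
$$+,\quad -,\quad \times,\quad \div,\quad \exp,\quad \ln,\quad \sin,\quad \arctan .$$
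Variables may be repeated. A map is *closed-form* on a set if its components are formulas in which every denominator and every argument of $\ln$ is positive on that set. Such maps are real-analytic, and their derivatives are again closed-form. A closed form is *exp–log* if it uses neither $\sin$ nor $\arctan$.

A *tower* is a function $\tau(y)=K\exp_h(1+|y|^2)$, where $K,h\ge1$ are integers and $\exp_h$ is the $h$-fold iterate of $\exp$.

**Definition 1.** A family of probability densities $p(x,\theta)$, with $x\in\mathbb R^d$ and $\theta\in\mathbb R^m$, is *regular* if $p$ is smooth and there are towers $\tau$ and $\tau_\alpha$ such that
$$p(x,\theta)\ge\frac1{\tau(x,\theta)},\qquad |\partial_{x,\theta}^\alpha p(x,\theta)|\le\tau_\alpha(\theta)\prod_{i=1}^d\frac1{1+x_i^2}\quad\text{for every multi-index }\alpha. \tag{1}$$

Let $F_i(x_i\mid x_{<i},\theta)$ be the conditional distribution functions of $p$. The *implicit reparameterization* is the solution $x=X_\theta$ of
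$$F_i(x_i\mid x_{<i},\theta)=W_i,\qquad i=1,\dots,d,$$
where $W$ is uniform on $(0,1)^d$ and does not depend on $\theta$. Its derivative in $\theta$ is the implicit gradient of [3, 6].

A function is *computable in elementary time* if its value at a rational point can be computed to within $1/k$ in time bounded by a fixed tower of the length of the point and of $k$.

### 2.1 Statement of the Theorem

**Theorem 1 (Exact closed-form reparameterization).** Let $p$ be regular, let $r\ge1$ and $\varepsilon>0$, and let $\tau$ be a tower. There is a closed-form map $T:(0,1)^{3d}\times\mathbb R^m\to\mathbb R^d$ with the following properties.

1. If $U$ is uniform on $(0,1)^{3d}$, then $T(U,\theta)$ has density $p(\cdot,\theta)$ for every $\theta$.
2. The implicit reparameterization can be realized as a function $X_\theta(u)$ of the same noise so that
$$\big|\partial_\theta^\alpha f(T(u,\theta))-\partial_\theta^\alpha f(X_\theta(u))\big|\le\varepsilon \tag{2}$$
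for all $u$, all $\theta$, all $|\alpha|\le r$, and all $f\in C^{r+1}(\mathbb R^d)$ whose derivatives up to order $r+1$ are bounded by $\tau$.
3. If $p$ is computable in elementary time, all constants in $T$ can be taken rational.

### 2.2 Outline of the Proof

Appendices A–D contain the lemmas, and Appendix E contains the proof.

The first ingredient is Lemma 4. It says that formulas approximate smooth functions on all of $\mathbb R^n$, together with their derivatives, with an error that decays faster than the reciprocal of any prescribed tower. Laczkovich and Ruzsa [12] proved uniform approximation on the line under an iterated-exponential bound on the derivative. Storing data in the frequency of a sine is a known device [12, 13, 14]. To control derivatives we glue local polynomials by an explicit partition of unity, as is done on cubes for tanh networks in [15] and for exp–log trees in [16].

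In Steps 1 and 2 we approximate the implicit reparameterization by a formula $A$. To make the output of $A$ exact, its input density must change from a fixed $q_0$ to $q_0+\operatorname{div}H$, where $H$ is a small vector field.

In Steps 3 and 4 we sample this corrected density. We draw a random box, and then a point in the box from a slightly tilted affine density. This takes only square roots. The idea of fixing the weights of a conditional step by matching derivatives appears in [9], and is related to Khinchine's representation of unimodal laws.

The difficulty is that $H$ is not closed-form. We take the tilts to be derivatives of a closed-form function $\widetilde H$ of the box. After integration by parts, the output law depends only on the limit of $\widetilde H$ as the box shrinks to a point. Lemma 4 lets us make this limit exactly $H$, so the approximation errors cancel. The cancellation resembles randomized debiasing [17].

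Step 5 proves (2), and Step 6 removes the real constants.

### 2.3 Corollary and Complements

**Corollary 1.** Let $f$ be as in Theorem 1 and integrable under each $p(\cdot,\theta)$. For $|\alpha|\le r$, the estimator $\partial_\theta^\alpha f(T(U,\theta))$ equals the implicit estimator plus a centered random variable bounded by $\varepsilon$. It is therefore unbiased whenever the implicit estimator is, and its standard deviation is larger by at most $\varepsilon$.

*Proof.* The difference $f(T)-f(X_\theta)$ has mean zero for every $\theta$. By (2), this identity can be differentiated $r$ times under the expectation. ∎

The proof of Theorem 1 uses the sine at very large arguments. The next result shows that exp–log operations cannot replace it, even with comparisons, maxima and roots of polynomials. Write $\sigma(t)=1/(1+e^{-t})$.

**Theorem 2 (Exp–log formulas do not suffice).** Let $g(x)=\frac x2\ln(2+x^2)$ and
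$$p(x,\theta)=g'(x)\,\sigma'(g(x)-\theta).$$
This family is regular and exp–log. On no probability space are there random variables $T(\omega,\theta)$ with densities $p(\cdot,\theta)$ such that each map $\theta\mapsto T(\omega,\theta)$ is a composition of semialgebraic functions, $\exp$ and $\ln$.

This obstruction arises as $\theta\to\infty$, and it disappears on compact boxes.

**Theorem 3 (Compact boxes).** Let $\Theta$ be a compact box, and let $p$ be a smooth positive family of densities on $[0,1]^d$, indexed by $\theta\in\Theta$. There is an exact sampler $T(u,\theta)$, with $u\in(0,1)^{3d}$, built from arithmetic, square roots of positive quantities, and finitely many evaluations of $p$ and its $x$-derivatives. Each $\theta$-derivative of $T$ is bounded. In particular, if $p$ is exp–log, then so is $T$.

These two theorems are proved in Appendices F and G.

## 3 Examples

### 3.1 Standard families

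Suppose an unnormalized density $\tilde p$ satisfies (1). Its integral is then at least the reciprocal of a tower and has tower-bounded derivatives, so the normalized family is regular. Computability in elementary time also survives normalization, by truncation and Riemann sums. It is therefore enough to inspect $\tilde p$.

| Family | Output | $\tilde p(x,\theta)$ |
|---|---|---|
| Gamma with shape $e^\theta$ | $e^x$ | $\exp(e^\theta x-e^x)$ |
| Von Mises with concentration $\theta$ | $2\arctan x$ | $\frac1{1+x^2}\exp\big(\theta\frac{1-x^2}{1+x^2}\big)$ |
| Normal truncated to $(\theta_1,\theta_1+e^{\theta_2})$ | $\theta_1+e^{\theta_2}\sigma(x)$ | $\sigma'(x)\exp\big(-\frac12(\theta_1+e^{\theta_2}\sigma(x))^2\big)$ |
| Energy model on $(0,1)^d$, with a tanh network $\mathcal E_\theta$ | $(\sigma(x_i))_i$ | $e^{-\mathcal E_\theta(\sigma(x))}\prod_i\sigma'(x_i)$ |

In the first row, each derivative is $\tilde p$ times a polynomial in $e^\theta$, $x$ and $e^x$. In the other rows, each derivative is at most $\tilde p$ times a tower in $\theta$. Condition (1) follows in every case.

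Gaussian mixtures on $\mathbb R^d$ are also regular, with softmax weights, free means, and Cholesky factors whose diagonals are exponentiated. Beta and Dirichlet variables are obtained by normalizing independent gamma variables. All these families therefore have closed-form reparameterizations with rational constants.

### 3.2 Limitations

The formulas of Theorem 1 encode tables, or programs that compute tables. Their intermediate values are as large as iterated exponentials, so they cannot be evaluated in floating point. Theorem 3 uses no such encoding, but it needs the normalized density and has $2^d-1$ correction terms. We do not treat discrete laws or densities with interior zeros.

## 4 Discussion

For regular families, having only an implicit reparameterization is never a matter of expressibility: an exact elementary one exists, with nearly the same gradients. Any impossibility theorem for these families must restrict the operations, the amount of noise, or the size or numerical range of the formula. Theorem 2 is a result of the first kind.

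Two questions remain. We do not know the least number of uniform variables required. We also do not know whether the von Mises family has a closed-form sampler in which every sine has a bounded argument.

## A Notation and Basic Estimates

A smooth map on $\mathbb R^n$ is *moderate* if it and each of its partial derivatives is bounded by some tower. Sums, products and compositions of towers are bounded by towers. Hence moderate maps are closed under sums, products, derivatives and composition. They are also closed under $g\mapsto1/g$ and $g\mapsto\ln g$ when $g$ is at least the reciprocal of a tower.

A map is *$\tau$-small to order $r$* if its partial derivatives of orders $0,\dots,r$ are bounded by $1/\tau$. It is *as small as we like* if it can be made $\tau$-small for any prescribed tower $\tau$.

**Lemma 1.**

(a) For $N=K\exp_h(1+|y|^2)$ and every $\alpha$,
$$|\partial^\alpha N|\le CN^{3/2},\qquad|\partial^\alpha(1/N)|\le CN^{-1/2},$$
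with $C$ independent of $K$. Choosing first $h$ and then $K$ therefore makes $1/N$ as small as we like to any given order.

(b) Let $\Phi(y,v)$ be $C^{r+1}$ and let $\delta(y)$ be $C^r$. Fix $y$. Suppose that the derivatives of $\Phi$ up to order $r+1$ are bounded by $M$ at the points $(y,t\delta(y))$, $0\le t\le1$, and that $\mu=\max_{|\alpha|\le r}|\partial^\alpha\delta(y)|\le1$. Then
$$\big|\partial^\alpha[\Phi(y,\delta(y))-\Phi(y,0)]\big|\le CM\mu\qquad(|\alpha|\le r),$$
where $C$ depends only on $r$ and the dimensions.

*Proof.* (a) Suppose each derivative of $g\ge1$ is bounded by a constant times a power of $g$. Then $\partial^\alpha e^{\pm g}$ is $e^{\pm g}$ times a polynomial in these derivatives, so it is $O(e^{\pm g+g/2})$. Start from $g=1+|y|^2$ and use induction on $h$.

(b) Write the difference as $\delta(y)\cdot\int_0^1\nabla_v\Phi(y,t\delta(y))\,dt$, and apply the product and chain rules. ∎

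## B Building Blocks

### B.1 Sampling a multi-affine density

**Lemma 2.** Let $c=(c_I)$ be indexed by the nonempty subsets of $\{1,\dots,d\}$. On the set where $u\in[0,1]^d$ and $\sum_I|c_I|\le\frac12$, there is a map $\mathcal V(u,c)\in[0,1]^d$, built from arithmetic and square roots of positive quantities, such that $\mathcal V(u,0)=u$ and, for uniform $u$, the vector $\mathcal V(u,c)$ has density
$$1+\sum_Ic_I\prod_{i\in I}(1-2v_i).$$

*Proof.* The marginal density of the first $i$ coordinates retains exactly the terms with $I\subset\{1,\dots,i\}$. So the conditional density of $v_i$ is $1+\lambda_i(1-2v_i)$, where $\lambda_i$ is rational in $c$ and $v_{<i}$, and
$$|\lambda_i|\le\frac{\sum_{\max I=i}|c_I|}{1-\sum_{\max I<i}|c_I|}\le\frac12 .$$
Inverting the conditional distribution function gives
$$v_i=\frac{2u_i}{1+\lambda_i+\sqrt{(1+\lambda_i)^2-4\lambda_iu_i}} .$$
The radicand is at least $(1-|\lambda_i|)^2\ge\frac14$. ∎

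### B.2 Storing a table

**Lemma 3.** Let $(v_k)_{k\in\mathbb Z^n}$ be bounded by a tower in $k$, and let $s\ge1$. There is a moderate closed-form function $Q$ on $\mathbb R^n$ with $|Q(k)-v_k|\le(1+|k|)^{-s}$ for all $k\in\mathbb Z^n$.

*Proof.* The map $k\mapsto2k^2+k$ injects $\mathbb Z$ into $\mathbb N_0$, and $(i,j)\mapsto(i+j)^2+i$ injects $\mathbb N_0^2$ into $\mathbb N_0$. Composing them gives a polynomial injection $J:\mathbb Z^n\to\mathbb N_0$ with $J(k)\ge|k|$.

Choose a tower $M\ge4\pi$ in one variable with $M(J(k))\ge\max\{|v_k|,(1+|k|)^s\}$. Put $B(t)=M(t)^{3t}$, so that $B(j+1)\ge M(j)^3B(j)$ for $j\ge0$. Choose $\phi_j$ with $M(j)\cos\phi_j=v_k$ when $j=J(k)$, and put $\phi_j=0$ for the other $j$.

We construct nested closed intervals $I_j$ of length $4\pi/B(j+1)$ whose left endpoints $w_j$ satisfy $B(j)w_j\equiv\phi_j\pmod{2\pi}$. Start with $w_0=\phi_0$. The left half of $I_{j-1}$ has length $2\pi/B(j)$, so it contains a suitable $w_j$, and then $I_j\subset I_{j-1}$.

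Let $w$ lie in every $I_j$. Modulo $2\pi$, the number $wB(j)$ is within $4\pi/M(j)^3\le M(j)^{-2}$ of $\phi_j$. Hence
$$Q(y)=M(J(y))\cos\big(wB(J(y))\big)$$
has error at most $1/M(J(k))$ at $k$. ∎

## C Approximation on the Whole Space

**Lemma 4.** Let $g$ be moderate on $\mathbb R^n$, let $r\ge1$, and let $\tau$ be a tower. There is a moderate closed-form function $F$ such that $F-g$ is $\tau$-small to order $r$.

*Proof.* **Step 1. Local polynomials.** Let $s=2r+2$, and let $N$ be a tower of height $h$, to be chosen. Define
$$Y(y)=(N(y),\,N(y)y)\in\mathbb R^{1+n},\qquad G(\xi_0,\xi')=g(\xi'/\xi_0)\quad(\xi_0>0).$$
Then $G\circ Y=g$. A derivative of $G$ of order $j$ equals $\xi_0^{-j}$ times a moderate function of $\xi'/\xi_0$. If $\|\xi-Y(y)\|_\infty\le1$, then $\xi_0\ge N(y)/2$ and $|\xi'/\xi_0-y|\le\sqrt n+|y|$. At such points,
$$|\partial^\beta G(\xi)|\le\tau_*(y)N(y)^{-s}\qquad(|\beta|=s),$$
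where the tower $\tau_*$ does not depend on $N$.

For each $|\beta|<s$, consider the table equal to $\partial^\beta G(k)/\beta!$ at the points $k\in\mathbb Z^{1+n}$ with $k_0\ge1$, and equal to zero elsewhere. It is bounded by a tower. Let $Q_\beta$ be given by Lemma 3, and set
$$P(k,\xi)=\sum_{|\beta|<s}Q_\beta(k)(\xi-k)^\beta .$$
For a lattice point $k$ with $\|k-Y(y)\|_\infty\le1$, Taylor's theorem and $|k|\ge N(y)/2$ give
$$\big|\partial_\xi^\gamma\big(P(k,\cdot)-G\big)(Y(y))\big|\le C\tau_*(y)N(y)^{-s}\qquad(|\gamma|\le r). \tag{3}$$

**Step 2. Gluing.** Let
$$R(t)=R_\eta(t)=\Big(\frac{t+\sqrt{t^2+\eta^2}}2\Big)^{r+2}.$$
As a function of $(t,\eta)$, it is positively homogeneous of degree $r+2$ and smooth away from the origin, so it is $C^{r+1}$. Also $R_\eta(t)\ge R_0(t)=\max(t,0)^{r+2}$.

For $\kappa\in\{0,1\}$, write $c_\kappa=\cos\pi(t-\kappa)$ and define
$$\chi_\kappa(t)=\frac{R(c_\kappa+\frac12)}{R(c_0+\frac12)+R(c_1+\frac12)},\qquad \nu_\kappa(t)=t-\frac2\pi\arctan\frac{\sin\pi(t-\kappa)}{1+c_\kappa+R(-c_\kappa-\frac12)} .$$
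For every $\eta$, both denominators are at least $4^{-r-2}$, and $\chi_0+\chi_1=1$. Put
$$\Psi(\xi,\eta)=\sum_{\kappa\in\{0,1\}^{1+n}}\Big(\prod_i\chi_{\kappa_i}(\xi_i)\Big)\,P\big((\nu_{\kappa_i}(\xi_i))_i,\ \xi\big).$$

Take $\eta=0$. Where $\chi_\kappa(t)>0$, we have $c_\kappa>-\frac12$. There $\nu_\kappa(t)$ is the nearest integer of parity $\kappa$, so it is locally constant and within $\frac23$ of $t$. Where $\chi_\kappa(t)=0$, the derivatives of $\chi_\kappa$ up to order $r$ vanish too. Since the $\chi_\kappa$ have bounded derivatives up to order $r$ and sum to one, (3) holds with $\Psi(\cdot,0)$ in place of $P(k,\cdot)$.

By Lemma 1(a) and $1+|y|\le N^{1/2}$, the derivatives of $Y$ up to order $r$ are at most $C_hN^2$. The chain rule gives
$$\big|\partial^\alpha[\Psi(Y(y),0)-g(y)]\big|\le C_h'\tau_*N^{2r-s}=C_h'\tau_*N^{-2}\qquad(|\alpha|\le r).$$
Choose the height of $N$, and then its constant factor, so that this is at most $1/(2\tau)$.

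**Step 3. Making the formula analytic.** The function $\Psi(Y(y),\eta)$ is $C^{r+1}$. Its derivatives up to that order are bounded by a tower in $y$, uniformly for $|\eta|\le1$. By Lemma 1, there is a tower $N'$ such that
$$F(y)=\Psi\big(Y(y),1/N'(y)\big)$$
differs from $\Psi(Y(y),0)$ by a function that is $2\tau$-small to order $r$. Every radicand in $F$ is at least $1/N'^2$. Hence $F$ is closed-form and moderate. ∎

## D Bounds for the Implicit Reparameterization

**Lemma 5.** For a regular family $p$, let $\Lambda_p=(\Lambda_i)_i$ with $\Lambda_i=\ln\frac{F_i}{1-F_i}$. For each $\theta$, the map $\Lambda_p(\cdot,\theta)$ is a diffeomorphism of $\mathbb R^d$ that carries $p(\cdot,\theta)$ to the density $q(z)=\prod_i\sigma'(z_i)$. Both $\Lambda_p$ and its inverse are moderate, jointly in the point and in $\theta$.

*Proof.* Let $p_i$ be the marginal density of the first $i$ coordinates, with $p_0=1$, and let $P_i$ be the integral of $p_i$ in its $i$th variable from $-\infty$ to $x_i$. The upper bounds in (1) allow differentiation under the integrals and show that $p_i$ and $P_i$ are moderate. Integrating the lower bound in (1) over unit cubes shows that $p_i$, $P_i$ and $p_{i-1}-P_i$ are at least the reciprocal of a tower.

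Therefore $\Lambda_i=\ln P_i-\ln(p_{i-1}-P_i)$ is moderate, and $\partial_{x_i}\Lambda_i\ge4p_i/p_{i-1}$ is at least the reciprocal of a tower. The map $\Lambda_p$ is triangular, and each $\Lambda_i$ increases from $-\infty$ to $\infty$ in $x_i$. So it is a diffeomorphism. Under $p$ the $F_i$ are independent and uniform, which gives the image density $q$.

The tail bound in (1) yields, for some tower $\tau$,
$$\frac{p_{i-1}}{1+e^{|\Lambda_i|}}=\min\{P_i,\ p_{i-1}-P_i\}\le\frac{\pi^d\tau(\theta)}{|x_i|}.$$
By induction on $i$, each $|x_i|$ is bounded by a tower in $(\Lambda_p,\theta)$. The derivatives of the inverse are polynomials in the derivatives of $\Lambda_p$ and in $1/\det D_x\Lambda_p$, evaluated at $x$. So they too are bounded by towers. ∎

## E Proof of Theorem 1

Split the noise as $u=(u',\ell,v)$, with each block in $(0,1)^d$. Define
$$a_i=\ln\frac{u_i'}{1-u_i'},\qquad b=a+\ell,\qquad Z_0=(a_i+\ell_iv_i)_i .$$
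The pair $(a,b)$ has density $q(a)$ on the set where $b-a\in(0,1)^d$. Given this pair, $Z_0$ is uniform on the box $\prod_i(a_i,b_i)$. Its unconditional density is
$$q_0(z)=\prod_i\mathbb E\,\sigma'(z_i-\ell_iv_i).$$
Each factor is at least $e^{-|z_i|-1}/4$, and each of its derivatives is $O(e^{-|z_i|})$. So $q_0$ is regular.

By Lemma 5, the map $S(\cdot,\theta)=\Lambda_p(\cdot,\theta)^{-1}\circ\Lambda_{q_0}$ and its inverse $S^{-1}(\cdot,\theta)$ are moderate. It carries $q_0$ to $p(\cdot,\theta)$, and $X_\theta=S(Z_0,\theta)$ is the implicit reparameterization. Set $r'=r+2d+2$.

**Step 1. An approximate transport.** By Lemma 4, choose a moderate closed-form map $A(z,\theta)$ such that $A-S$ is as small as we like to order $r'+1$. Let
$$\delta(z,\theta)=S^{-1}(A(z,\theta),\theta)-z .$$
This map is moderate. By Lemma 1(b), it is also as small as we like to order $r'+1$. In particular we may assume $\|D_z\delta\|\le\frac12$, so that $E_t(z)=z+t\delta(z,\theta)$ is a diffeomorphism of $\mathbb R^d$ for $0\le t\le1$.

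Since $A=S\circ E_1$, the variable $A(Z,\theta)$ has density $p(\cdot,\theta)$ whenever $Z$ has density
$$q_1=(q_0\circ E_1)\det DE_1 .$$

**Step 2. The error is a divergence.** Write $\operatorname{adj}$ for the adjugate matrix. Jacobi's formula and Piola's identity $\sum_i\partial_i(\operatorname{adj}DE_t)_{ij}=0$ give
$$\frac{d}{dt}\big[(q_0\circ E_t)\det DE_t\big]=\operatorname{div}_z\big[(q_0\circ E_t)(\operatorname{adj}DE_t)\,\delta\big].$$
Indeed, both sides equal $(\nabla q_0(E_t)\cdot\delta)\det DE_t+q_0(E_t)\operatorname{tr}\big((\operatorname{adj}DE_t)D\delta\big)$. Consequently
$$q_1=q_0+\operatorname{div}_zH,\qquad H=\int_0^1q_0(z+t\delta)\operatorname{adj}(I+tD\delta)\,\delta\;dt. \tag{4}$$
The field $H$ is moderate. It is a fixed moderate function of $(z,\delta,D\delta)$ that vanishes when $\delta=0$. By Lemma 1(b), it is as small as we like to order $r'$.

**Step 3. A closed form with boundary value $H$.** Fix a smooth function $\psi$ on $\mathbb R$ that equals $1$ on $(-\infty,\frac13]$ and $0$ on $[\frac23,\infty)$. Apply Lemma 4, to order $r'$, to the moderate function
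$$(a,t,\theta)\mapsto H_i(a,\theta)\prod_j\psi(\sigma(t_j)),\qquad t\in\mathbb R^d .$$
Then substitute $t_j=\ln\frac{\ell_j}{1-\ell_j}$, where $\ell=b-a$. This gives a function
$$\widetilde H_i(a,b,\theta)=H_i(a,\theta)\prod_j\psi(\ell_j)+\Delta_i(a,\ell,\theta) \tag{5}$$
that is closed-form for $\ell\in(0,1)^d$. Here $\Delta_i$ is the approximation error.

Since $\partial_{\ell_j}=(2+2\cosh t_j)\partial_{t_j}$, the derivatives of $\Delta_i$ up to order $r'$ are bounded by
$$Ce^{r'\|t\|_1}/\tau'(a,t,\theta),$$
where $\tau'$ is a tower of our choice. They tend to zero, uniformly in $(a,\theta)$, as $\ell$ approaches the boundary of the cube. Hence $\Delta_i$ extends by zero to a $C^{r'}$ function of all $\ell\in\mathbb R^d$.

With this extension, (5) defines a $C^{r'}$ function of all $(a,b,\theta)$. It vanishes when some $\ell_j\ge1$, and it satisfies the exact identity
$$\widetilde H_i(z,z,\theta)=H_i(z,\theta). \tag{6}$$

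**Step 4. The exact sampler.** Define
$$D_i=\partial_{a_i}^2\partial_{b_i}^2\prod_{j\ne i}(-\partial_{a_j}\partial_{b_j}),\qquad c_i=\frac{\ell_i\prod_j\ell_j}{q(a)}\,D_i\widetilde H_i(a,b,\theta).$$
Each $c_i$ is closed-form in $(u',\ell,\theta)$. The operator $D_i$ has order $2d+2$, and $1/q$ is bounded by a tower. So, for any prescribed tower $\tau_1$, the choices in Steps 1 and 3 can be made to give
$$|\partial_\theta^\alpha c_i|\le1/\tau_1(a,\theta)\qquad(|\alpha|\le r), \tag{7}$$
uniformly in $\ell$. We take $\tau_1\ge2d$. Apply Lemma 2 with $c_{\{i\}}=c_i$ and all other coefficients zero, and set
$$Z=\big(a_i+\ell_i\mathcal V_i(v,c)\big)_i,\qquad T(u,\theta)=A(Z,\theta).$$
The map $T$ is closed-form. Given $(a,b)$, the density of $Z$ on its box is
$$\frac1{\prod_j\ell_j}\Big(1+\sum_ic_i\,\frac{a_i+b_i-2z_i}{\ell_i}\Big).$$
Integrating against $q(a)$, we find that $Z$ has density
$$q_0(z)+\sum_i\int_{a<z<b}(a_i+b_i-2z_i)\,D_i\widetilde H_i\;da\,db, \tag{8}$$
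where the inequalities are coordinatewise. The restriction $\ell_j<1$ can be omitted because $\widetilde H_i$ vanishes otherwise.

Let $\phi$ be a function of two real variables with bounded support in the quadrant $a\le z\le b$. For $\phi$ of class $C^2$ and $C^4$ respectively, integration by parts gives
$$\int_{a<z<b}(-\partial_a\partial_b\phi)=\phi(z,z),\qquad\int_{a<z<b}(z-a)(b-z)\,\partial_a^2\partial_b^2\phi=\phi(z,z).$$
The function $\widetilde H_i$ has bounded support in the orthant $a\le z\le b$. Use the second identity in coordinate $i$ and the first in the other coordinates. By (6),
$$\int_{a<z<b}(z_i-a_i)(b_i-z_i)\,D_i\widetilde H_i\;da\,db=H_i(z,\theta).$$
Now differentiate in $z_i$. No boundary term appears, because the integrand vanishes at $a_i=z_i$ and at $b_i=z_i$. So the $i$th integral in (8) equals $\partial_{z_i}H_i$. By (4), $Z$ has density $q_1$, and Step 1 gives part 1.

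**Step 5. Pathwise derivatives.** The points $a$, $Z$ and $Z_0$ differ by at most $1$ in each coordinate. A tower in $\theta$ and any one of them is therefore bounded by a tower in $\theta$ and any other.

Fix $u$. The map $\mathcal V$ is smooth on a compact set, and $\mathcal V(v,0)=v$. By (7) and Lemma 1(b), the $\theta$-derivatives of $Z-Z_0$ of orders $0,\dots,r$ are at most $C/\tau_1(a,\theta)$, with $C$ independent of $u$. Write
$$T-X_\theta=(A-S)(Z,\theta)+\big[S(Z,\theta)-S(Z_0,\theta)\big].$$
Apply the chain rule to the first term and Lemma 1(b) to the second. For any prescribed tower $\tau_2$, we can thus arrange that
$$|\partial_\theta^\alpha(T-X_\theta)|\le1/\tau_2(Z_0,\theta)\qquad(|\alpha|\le r).$$

For $|w|\le1$, the derivatives of $(\theta,w)\mapsto f(X_\theta+w)$ up to order $r+1$ are bounded by a tower in $(Z_0,\theta)$ that depends only on $S$, $r$ and $\tau$. One more use of Lemma 1(b), with $\tau_2$ large, proves (2).

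**Step 6. Rational constants.** Towers have integer constants, and $\pi=4\arctan1$. So other real constants enter only through Lemma 3. We replace that lemma when $p$ is computable in elementary time.

First, the required tables are computable in elementary time. For moderate functions, this property is preserved by arithmetic, composition, differentiation and integration over bounded boxes. For the last two, use finite differences and Riemann sums; the derivative bounds make a step size equal to the reciprocal of a tower sufficient. The improper integrals in Lemma 5 can be truncated using (1). The inverse of $\Lambda_p$ is moderate, so a grid search of tower size computes it.

Hence $S$, and the tables used for $A$, are computable in elementary time. Once $A$ has rational constants, the same holds for $A$, $\delta$, $H$ and the tables of Step 3, with the usual choice of $\psi$ built from $e^{-1/t}$.

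Each table is therefore approximated to within $(1+|k|)^{-s}$ by
$$\frac{n_+(J(k))-n_-(J(k))}{(1+J(k)^2)^s},$$
where $n_\pm:\mathbb N_0\to\mathbb N_0$ are computable in tower-bounded time. Such functions are Kalmár elementary [18]. By [19, 20], every Kalmár elementary function is a composition of natural constants and the operations
$$x+y,\qquad xy,\qquad2^x,\qquad\max(x-y,0),\qquad\lfloor x/y\rfloor,$$
with the convention $\lfloor x/0\rfloor=0$.

The first three operations are formulas. For the other two, take $R=R_\eta$ from Lemma 4 and define
$$\omega(y)=\frac{R(y)}{R(y)+R(1-y)},\qquad\bar y=y+R(1-y),\qquad t=\frac{2x+1}{2\bar y}-\frac12,\qquad\zeta=1+\cos2\pi t .$$
For $\eta=0$ and $x,y\in\mathbb N_0$,
$$\max(x-y,0)=(x-y)\,\omega(x-y),\qquad\Big\lfloor\frac xy\Big\rfloor=\omega(y)\Big(t-\frac1\pi\arctan\frac{\sin2\pi t}{\zeta+R(\bar y^{-2}-\zeta)}\Big).$$
To check the second identity for $y\ge1$, note that $|t-\lfloor x/y\rfloor|\le\frac12-\frac1{2y}$. So $\zeta\ge2/y^2$, and the last fraction equals $\tan\pi t$.

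For all real $x,y$ and all $|\eta|\le1$, each denominator above is at least the reciprocal of a polynomial in $|y|$. The resulting table functions are thus $C^{r+1}$ in $(k,\eta)$, with tower-bounded derivatives up to that order. They have the required lattice values at $\eta=0$, and they become closed-form and moderate when $\eta=1/N'$. These are the only properties of $Q_\beta$ used in Lemma 4. This proves part 3. ∎

## F Proof of Theorem 2

We have $g'\ge\frac12\ln2$, and every derivative of $g$ grows at most polynomially. Also $\sigma'(t)\ge e^{-|t|}/4$, and every derivative of $\sigma'$ is $O(e^{-|t|})$. Hence $p$ is regular. It is the density of $g^{-1}(\theta+L)$, where $L$ is a standard logistic variable.

We use two published results.

- The real exponential field is o-minimal [21]. In particular, every definable function of one variable has a limit in $[-\infty,\infty]$ at $+\infty$.
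- The compositional inverse of $(\ln x)(\ln\ln x)$ is not asymptotic at $+\infty$ to any composition of semialgebraic functions, $\exp$ and $\ln$ [22].

Let $\iota$ be the inverse of $x\ln x$ near $+\infty$. Since $g(x)=x\ln x+O(1/x)$ and $g'(x)\to\infty$, we have $g^{-1}(\theta+L)-\iota(\theta)\to0$ almost surely as $\theta\to\infty$.

Suppose that $T$ exists. Then $T(\omega,\theta)-\iota(\theta)\to0$ in probability, and hence almost surely along some sequence $\theta_n\to\infty$. Fix an $\omega$ for which this holds. The function $\theta\mapsto T(\omega,\theta)-\iota(\theta)$ is definable, so it has a limit, which must be $0$.

Thus $e^{T(\omega,\theta)}$ is asymptotic to $e^{\iota(\theta)}$. The latter is the inverse of $(\ln x)(\ln\ln x)$, which contradicts [22]. ∎

## G Proof of Theorem 3

**Step 1. Reduction to a nearly multilinear density.** Let $S(w,\theta)$ be the triangular map, given by the conditional quantiles, that carries the uniform law on $[0,1]^d$ to $p(\cdot,\theta)$. It is smooth on the closed box, and $\partial_{w_i}S_i>0$. Since $S_i-w_i$ vanishes at $w_i=0$ and $w_i=1$,
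$$S_i=w_i+w_i(1-w_i)\,h_i(w_1,\dots,w_i,\theta)$$
with $h_i$ smooth. Replace each $h_i$ by a polynomial that is close to it in $C^{2d+1}$. The resulting polynomial map $A(\cdot,\theta)$ is still a diffeomorphism of the cube. Put
$$B(w,\theta)=A\big((2w_i-w_i^2)_i,\theta\big),\qquad\varphi(w,\theta)=p(B,\theta)\det D_wB .$$
Then $\varphi$ is a probability density that vanishes on each face $w_i=1$. Uniformly in $\theta$, it can be made arbitrarily close in $C^{2d}$ to $\varphi_0=\prod_i2(1-w_i)$. It remains to sample $\varphi$ and apply $B$.

**Step 2. A one-dimensional identity.** For $\phi\in C^2[0,1]$ with $\phi(1)=0$, define
$$\mathcal I\phi=\int_0^1\phi(t)\,dt,\qquad\mathcal C\phi(\rho)=\frac\rho2\int_0^1t^2\phi''(\rho t)\,dt .$$
With $\Phi(\rho)=\int_0^\rho\phi$, integration by parts gives
$$2\,\mathcal C\phi=\Big(\phi-\frac{2\Phi}\rho\Big)',\qquad\frac{2\,\mathcal C\phi}\rho=\Big(\frac\phi\rho-\frac\Phi{\rho^2}\Big)' .$$
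Integrating these over $[w,1]$ yields
$$\phi(w)=\int_w^1\frac1\rho\Big[\mathcal I\phi+\Big(1-\frac{2w}\rho\Big)\mathcal C\phi(\rho)\Big]\,2\rho\,d\rho. \tag{9}$$

**Step 3. The sampler.** Let $u',t,v$ be independent and uniform on $(0,1)^d$, and put $\rho_i=\sqrt{u_i'}$, which has density $2\rho_i$. For nonempty $I$, let $\xi_i^I=\rho_it_i$ if $i\in I$ and $\xi_i^I=t_i$ otherwise. Define
$$c_I=\Big(\prod_{i\in I}\frac{\rho_it_i^2}2\Big)\Big[\Big(\prod_{i\in I}\partial_{w_i}^2\Big)\varphi\Big](\xi^I,\theta).$$
These coefficients vanish for $\varphi_0$. So Step 1 lets us assume that $\sum_I|c_I|\le\frac12$.

The mean of $c_I$ over $t$ is obtained from $\varphi$ by applying $\mathcal C$ in the coordinates of $I$ and $\mathcal I$ in the others. Applying $\mathcal I$ in every coordinate gives $1$. Both operators preserve vanishing on the remaining faces, so (9) can be used in each coordinate in turn. Together with Lemma 2, this shows that $(\rho_i\mathcal V_i(v,c))_i$ has density $\varphi$. Hence
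$$T=B\big((\rho_i\mathcal V_i(v,c))_i,\ \theta\big)$$
has density $p(\cdot,\theta)$, and it uses only the stated operations. It is a smooth function of $(\rho,t,v,\theta)$ on a compact set, so each of its $\theta$-derivatives is bounded. ∎
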